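\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\hu}{\hat{\bm{u}}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bka}{\bm{\kappa}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\T}{\mathsf T}
\newcommand{\cE}{\mathcal E}
\newcommand{\tref}{t_{\mathrm{ref}}}
\newcommand{\hKS}{h_{\mathrm{KS}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Thermodynamic Cost of Information Loss in Mass-Action Chemical Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
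A macroscopic chaotic reactor loses information about its initial state at a constant rate. In this Letter, we show that this loss has a minimal thermodynamic cost. For every reversible mass-action network and every invariant measure compactly supported at positive concentrations, the sum of the positive Lyapunov exponents, and hence the Kolmogorov--Sinai entropy, is at most $[(s+2)/8]^2\langle\dot S\sum_i 1/n_i\rangle$. Here $\dot S$ is the entropy production rate, $n_i$ are the molecular populations, and $s$ is the largest number of times that one species appears in one reaction equation. The prefactor contains no rate constant. For large $s$, chaotic attractors attain its order, and the exponents of unstable steady states attain its leading coefficient. If there is no conservation law and the stationary distributions of the master equation concentrate at positive concentrations, the same average also bounds the macroscopic loss of two-time mutual information, in excess of its equilibrium maximum, at every finite time.
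\end{abstract}

\maketitle

{\it Introduction.---}
Chemical chaos needs fuel. A mass-action network with detailed balance has a free energy that decreases along its trajectories, and this excludes both oscillations and chaos~\cite{HornJackson,RaoEsposito}. A reactor that keeps moving irregularly must therefore keep producing entropy. This argument gives no estimate of the amount. Many processes, including some forms of computation, can be carried out with arbitrarily little dissipation per step if they are run slowly enough~\cite{Bennett}.

The strength of chemical chaos has a direct meaning at the molecular level. Matsumoto and Sasa~\cite{MatsumotoSasa} studied the mutual information between the states of a stationary chemical master equation at two times. Using the system-size expansion, they found that its macroscopic rate of decrease is the sum of the positive Lyapunov exponents, which equals the Kolmogorov--Sinai (KS) entropy when Pesin's identity holds. A reversible reactor thus has two rates, one for forgetting its state and one for producing entropy. If we are free to choose the network and all of its rate constants, how little entropy can it produce per nat forgotten?

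Dissipation has been related to chemical dynamics in several ways. Gaspard computed the entropy production of a chaotic network~\cite{Gaspard2020}, and Tamano and Saito showed that its variance grows at twice the largest Lyapunov exponent~\cite{TamanoSaito}. Thermodynamic speed limits bound velocities by the geometric mean of the dissipation and an activity or diffusion coefficient~\cite{ShiraishiFunoSaito,YoshimuraIto}. For limit cycles, the cost per period is bounded below in terms of the coherence~\cite{Oberreiter,SantolinFalasco,NagayamaIto} or of the length of the cycle~\cite{NagayamaIto}, and both bounds involve the diffusion matrix. Lyapunov exponents can be bounded through the local stability matrix~\cite{Temam,DasGreen}. The closest precedent for our result is the Ruelle--Lieb bound on the KS entropy of a fluid by its energy dissipation~\cite{Ruelle1982,Lieb1984}, in which the viscosity appears. Each of these inequalities contains a kinetic coefficient in addition to the dissipation. In a reaction network, such coefficients can be made arbitrarily large by fast reactions that stay close to equilibrium. We know of no earlier bound on chemical chaos that is uniform in the rate constants.

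In this Letter, we prove such a bound for autonomous, well-mixed, reversible mass-action networks whose concentrations stay bounded and away from zero. When all reactions are at most bimolecular, it reads
\begin{equation}
\hKS\le\frac{25}{64}\Bigl\langle\dot S\sum_i\frac1{n_i}\Bigr\rangle ,
\label{eq:intro}
\end{equation}
where $\dot S$ is the entropy production rate in units of $k_{\mathrm B}$ and $n_i$ is the number of molecules of species $i$. For reactions of higher order the prefactor grows quadratically, and we show that this growth is necessary. We also obtain a speed limit without an activity factor and a minimal cost per period of any oscillation. When there is no conservation law and the stationary distributions concentrate, we further bound the information lost in a finite time.

The kinetic coefficients drop out for the following reason. In the metric given by the Hessian of the free energy, each reaction contracts perturbations in proportion to its two-way traffic and can expand them only in proportion to its net current. The balance of the two effects is bounded by the dissipation, however large the traffic is. Along a chaotic orbit the metric itself changes, which adds a term proportional to the speed of the orbit. To control this term, we use the fact that the velocity of an autonomous system is itself a perturbation that neither grows nor decays on average. The contraction acting on the velocity must then be paid for by dissipation, and this bounds the speed.

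{\it Setup.---}
We consider $N$ species and $R$ reversible reactions
\begin{equation}
\sum_i\alpha_{ir}X_i\rightleftharpoons\sum_i\beta_{ir}X_i ,
\qquad \bm\alpha_r\ne\bm\beta_r ,
\end{equation}
with rate constants $k_r^\pm>0$, into which the chemostatted concentrations are absorbed. We set
\begin{equation}
\bnu_r=\bm\beta_r-\bm\alpha_r,\quad
\bka_r=\bm\beta_r+\bm\alpha_r,\quad
s=\max_{i,r}\kappa_{ir}.
\end{equation}
If each side of each reaction contains at most two molecules, then $s\le3$. The one-way fluxes at concentration $\bx$ are $a_r^+=k_r^+\prod_ix_i^{\alpha_{ir}}$ and $a_r^-=k_r^-\prod_ix_i^{\beta_{ir}}$. The current is $J_r=a_r^+-a_r^-$ and the traffic is $T_r=a_r^++a_r^-$. The rate equation and the diffusion matrix are
\begin{equation}
\dot\bx=\bF(\bx)=\sum_rJ_r\bnu_r,\qquad
\bD=\sum_rT_r\bnu_r\bnu_r^\T .
\label{eq:rate}
\end{equation}
We write $\bm\phi_t$ for the flow, $\bA$ for the Jacobian of $\bF$, and $\bPhi(t,\tau)$ for the propagator of $\dot\bxi=\bA\bxi$ along an orbit. Our basic assumption is the following.

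(A) {\it The measure $\mu$ is an invariant probability measure of Eq.~\eqref{eq:rate} with compact support in $(0,\infty)^N$.}

Neither ergodicity nor hyperbolicity is required. Let $\langle\cdot\rangle$ denote the average over $\mu$, let $[y]_+=\max\{y,0\}$, and let $\lambda_i$ be the Lyapunov exponents. Ruelle's inequality~\cite{Ruelle1978} states that the KS entropy of $\mu$ satisfies
\begin{equation}
\hKS\le\Lambda\equiv\Bigl\langle\sum_i[\lambda_i]_+\Bigr\rangle .
\label{eq:ruelle}
\end{equation}

At system size $V$, the concentration $\bX_t^{(V)}$ jumps by $\pm\bnu_r/V$ at rate $Va_r^{\pm(V)}$. Here $a_r^{\pm(V)}$ is obtained from $a_r^\pm$ by replacing each power $x_i^m$ with $\prod_{j=0}^{m-1}(x_i-j/V)$. For the stationary process and $0<\tref<t$, the relative information loss of Ref.~\cite{MatsumotoSasa} is
\begin{equation}
\Delta I^{(V)}(t;\tref)=I(\bX_{\tref}^{(V)};\bX_0^{(V)})-I(\bX_t^{(V)};\bX_0^{(V)}).
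\end{equation}
Our statements about this quantity use a stronger assumption.

(B) {\it The vectors $\bnu_r$ span $\mathbb R^N$. The jump process is nonexplosive and has stationary distributions with uniformly bounded first moments that converge weakly to $\mu$ as $V\to\infty$. They give probability $o(1/\ln V)$ to the complement of a compact forward-invariant set $K\subset(0,\infty)^N$.}

Assumption (B) implies (A), and it gives
\begin{equation}
\begin{gathered}
\lim_{V\to\infty}\Delta I^{(V)}(t;\tref)=G(t)-G(\tref),\\
\lim_{t\to\infty}G(t)/t=\Lambda ,
\end{gathered}
\label{eq:limit}
\end{equation}
where $G(t)=\frac12\langle\ln\det\bSig_t\rangle$ and
\begin{equation}
\bSig_t=\int_0^t\bPhi(t,\tau)\bD_\tau\bPhi(t,\tau)^\T d\tau .
\label{eq:sigma}
\end{equation}
Equation~\eqref{eq:limit} is due to Matsumoto and Sasa, who derived it within a Gaussian approximation. We prove it under (B) in the End Matter, so that our bounds apply to the mutual information of the jump process itself.

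{\it Key Quantity.---}
The entropy production rate per unit volume is~\cite{RaoEsposito}
\begin{equation}
\sigma=\sum_rJ_r\ln\frac{a_r^+}{a_r^-}.
\end{equation}
It cannot bound $\Lambda$ by itself. Replacing $a_r^\pm(\bx)$ with $\theta a_r^\pm(\bx/\theta)$ gives another mass-action system with the same Lyapunov exponents, and it multiplies $\sigma$ by $\theta$. We must therefore divide $\sigma$ by a concentration. The total concentration is unsuitable, since it can be increased at no cost by adding an independent species at equilibrium. We use instead
\begin{equation}
\cE\equiv\langle\sigma w\rangle,\qquad w(\bx)\equiv\sum_i\frac1{x_i}.
\label{eq:E}
\end{equation}
With $\dot S=V\sigma$ and $n_i=Vx_i$, this is the average in Eq.~\eqref{eq:intro}. It is a dissipation rate per molecule, weighted toward the scarce species.

Dissipation enters our proofs only through the pseudo-entropy production~\cite{Shiraishi2021}. The elementary inequality $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$ gives
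\begin{equation}
\varepsilon(\bx)\equiv w\sum_r\frac{J_r^2}{T_r}\le\frac{\sigma w}{2}.
\label{eq:eps}
\end{equation}

A one-species example shows what relation between $\Lambda$ and $\cE$ can be expected. For an integer $\ell\ge3$, take
\begin{equation}
\varnothing\rightleftharpoons X,\qquad \ell X\rightleftharpoons(\ell+1)X,
\label{eq:example}
\end{equation}
with $k_1^\pm=\frac12\mp\frac1\ell$ and $k_2^\pm=\frac12\pm\frac1\ell$. Then $s=2\ell+1$, $F(1)=0$, and $F'(1)=1$. The point mass at this unstable steady state has
\begin{equation}
\Lambda=1,\qquad
\cE=\frac4\ell\ln\frac{\ell+2}{\ell-2}=\frac{64}{s^2}\,[1+o(1)]
\label{eq:example-values}
\end{equation}
as $s\to\infty$. Thus no general upper bound on $\Lambda/\cE$ can be asymptotically smaller than $s^2/64$. We next show that no network does asymptotically better than this example.

{\it Main Result.---}
Every reversible mass-action network satisfies, under (A),
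\begin{equation}
\hKS\le\Lambda\le\Bigl(\frac{s+2}{8}\Bigr)^2\cE
\label{eq:main}
\end{equation}
and the speed limit
\begin{equation}
\sum_i\Bigl\langle\Bigl|\frac{d\ln x_i}{dt}\Bigr|\Bigr\rangle\le\frac{s+1}{4}\,\cE .
\label{eq:speed}
\end{equation}
Under (B), Eqs.~\eqref{eq:limit} and \eqref{eq:main} therefore give
\begin{equation}
\lim_{t\to\infty}\lim_{V\to\infty}
\frac{\Delta I^{(V)}(t;\tref)}{t-\tref}
\le\Bigl(\frac{s+2}{8}\Bigr)^2\cE ,
\label{eq:main-info}
\end{equation}
whether or not Pesin's identity holds. If every population is at least $n_*$ on the support of $\mu$, each nat forgotten costs an entropy of at least $64n_*/[N(s+2)^2]$.

We start from the form of the Jacobian. Let $\bQ=\operatorname{diag}(x_1,\dots,x_N)$. Mass action gives
$\bQ\nabla J_r=a_r^+\bm\alpha_r-a_r^-\bm\beta_r=\frac12(J_r\bka_r-T_r\bnu_r)$, and hence
\begin{equation}
2\bA\bQ=-\bD+\sum_rJ_r\bnu_r\bka_r^\T .
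\label{eq:jacobian}
\end{equation}
We measure tangent vectors in the metric $\bQ^{-1}$. This is the quadratic form of the Glansdorff--Prigogine stability criterion~\cite{GlansdorffPrigogine}, and also the Fisher metric of chemical thermodynamics~\cite{YoshimuraItoGeometry}.

We first prove Eq.~\eqref{eq:speed}. Let $\bu=\bQ^{-1}\bF$, so that $u_i=d\ln x_i/dt$ and $\langle u_i\rangle=0$. The speed in the above metric is $v=(\sum_ix_iu_i^2)^{1/2}$. Where $\bF\ne0$, define
\begin{equation}
\hu=\bu/v,\qquad p_i=x_i\hat u_i^2,\qquad \Gamma=\hu^\T\bD\hu ,
\end{equation}
and set $\Gamma=0$ at steady states. We have $\sum_ip_i=1$ and
\begin{equation}
v=\hu\cdot\bF=\sum_rJ_r\,\bnu_r\cdot\hu .
\label{eq:v}
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}
\|\hu\|_1\le\sqrt w,\qquad
\sqrt w\sum_r|J_r\,\bnu_r\cdot\hu|\le\sqrt{\varepsilon\Gamma},
\label{eq:cs}
\end{equation}
and consequently
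\begin{equation}
\|\bu\|_1\le\sqrt{\varepsilon\Gamma}.
\label{eq:usual-speed}
\end{equation}
This is a speed limit of the known type~\cite{YoshimuraIto}, with $\Gamma$ as its kinetic factor.

To eliminate $\Gamma$, we use $\dot\bF=\bA\bF$, which holds because the system is autonomous. Differentiating $v^2=\bF^\T\bQ^{-1}\bF$ gives
\begin{equation}
\frac{d}{dt}\ln v^2=2\hu^\T\bA\bQ\hu-v\,\bm p\cdot\hu .
\end{equation}
Let $\bm1=(1,\dots,1)^\T$ and
\begin{equation}
\Psi=\ln v^2-\frac{s-1}{2}\sum_i\ln x_i .
\end{equation}
The time derivative of $\sum_i\ln x_i$ is $v\,\bm1\cdot\hu$. Substituting Eqs.~\eqref{eq:jacobian} and \eqref{eq:v}, we find the identity
\begin{equation}
\dot\Psi=-\Gamma+\sum_rJ_r(\bnu_r\cdot\hu)
\Bigl(\bka_r-\bm p-\frac{s-1}{2}\bm1\Bigr)\cdot\hu .
\end{equation}
Since $0\le\kappa_{ir}\le s$ and $0\le p_i\le1$, every component of the vector in large parentheses has modulus at most $b\equiv(s+1)/2$. Equation~\eqref{eq:cs} then yields
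\begin{equation}
\dot\Psi\le-\Gamma+b\sqrt{\varepsilon\Gamma}
\le\tfrac12\bigl(b^2\varepsilon-\Gamma\bigr).
\label{eq:psi}
\end{equation}

The integral of $\dot\Psi$ over the invariant set $\{\bF\ne0\}$ vanishes, even though $\Psi$ may be unbounded near steady states. Indeed, $\dot\Psi$ is bounded on the support of $\mu$, and so is $\Psi\circ\bm\phi_1-\Psi$. If $\Psi$ is truncated at the levels $\pm L$, this difference has zero integral by invariance and does not increase in modulus. Dominated convergence as $L\to\infty$ proves the claim. Averaging Eq.~\eqref{eq:psi} and then Eq.~\eqref{eq:usual-speed}, we obtain
\begin{equation}
\langle\Gamma\rangle\le b^2\langle\varepsilon\rangle,\qquad
\langle\|\bu\|_1\rangle\le\langle\sqrt{\varepsilon\Gamma}\rangle\le b\langle\varepsilon\rangle .
\label{eq:gamma}
\end{equation}
Together with Eq.~\eqref{eq:eps}, this proves Eq.~\eqref{eq:speed}.

We now prove Eq.~\eqref{eq:main} by estimating the growth of volumes~\cite{Temam}. For $\mu$-almost every $\bx$, let $E(\bx)$ be the sum of the Oseledets subspaces with nonnegative exponents~\cite{Oseledets}. Every vector outside $E$ grows exponentially in backward time, whereas $\bF$ stays bounded. Hence $\bF\in E$. Let $g(\bx)$ be the instantaneous growth rate of volume in $E$, measured in the metric $\bQ^{-1}$. It is bounded, and its time average is $\sum_i[\lambda_i]_+$ by Oseledets' theorem. Thus $\Lambda=\langle g\rangle$.

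Choose a basis $\{\bQ\bet_j\}$ of $E$ that is orthonormal in this metric, and put $\bP=\sum_j\bet_j\bet_j^\T$. The matrix $\bQ^{1/2}\bP\bQ^{1/2}$ is an orthogonal projection, and $\bF\in E$. Therefore
\begin{equation}
0\le\bP\le\bQ^{-1},\qquad \bP\bF=\bu .
\label{eq:P}
\end{equation}
Differentiating the Gram determinant of the transported basis gives
\begin{equation}
2g=\tr(2\bP\bA\bQ)-\sum_ix_iP_{ii}u_i ,
\end{equation}
where the last term comes from the change of the metric. Let $\bka_r'=\bka_r-(s/2)\bm1$, whose components have modulus at most $s/2$. Equations~\eqref{eq:jacobian} and \eqref{eq:P} give
\begin{align}
2g={}&\sum_r\bigl(-T_r\bnu_r^\T\bP\bnu_r+J_r\bnu_r^\T\bP\bka_r'\bigr)\notag\\
&+\sum_i\Bigl(\frac12-x_iP_{ii}\Bigr)u_i+\frac{s-1}{2}\sum_iu_i .
\end{align}
Completing the square, we bound the $r$th term of the first sum by
\begin{equation}
\frac{J_r^2}{4T_r}\,\bka_r'^{\T}\bP\bka_r'\le\frac{s^2w}{16}\frac{J_r^2}{T_r}.
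\end{equation}
The second sum is at most $\|\bu\|_1/2$ because $0\le x_iP_{ii}\le1$, and the third has zero mean. By Eq.~\eqref{eq:gamma},
\begin{equation}
2\Lambda\le\Bigl(\frac{s^2}{16}+\frac{s+1}{4}\Bigr)\langle\varepsilon\rangle
=\frac{(s+2)^2}{16}\langle\varepsilon\rangle .
\end{equation}
Equations~\eqref{eq:ruelle} and \eqref{eq:eps} complete the proof of Eq.~\eqref{eq:main}.

Three further results are derived in the End Matter. The first removes the long-time limit from Eq.~\eqref{eq:main-info}. Under (B), for all $0<\tref<t$,
\begin{align}
\lim_{V\to\infty}\Delta I^{(V)}(t;\tref)
\le{}&\frac N2\ln\frac{t}{\tref}\notag\\
&+\frac{(N+1)s(s+1)}{16}\,\cE\,t .
\label{eq:finite}
\end{align}
The logarithm is the information lost by free diffusion. It is the most that an equilibrium reactor can lose, and it is approached when the reactions are slow. Any observed excess gives a lower bound on the dissipation, whether or not the dynamics are chaotic.

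The second result shows that the order $s^2$ in Eq.~\eqref{eq:main} is attained by chaos as well as by steady states. There are a constant $c_0>0$ and three-species reversible networks with arbitrarily large $s$, each having a hyperbolic attractor in $(0,\infty)^3$ whose Sinai--Ruelle--Bowen (SRB) measure satisfies
\begin{equation}
\hKS\ge c_0\,s^2\,\cE>0 .
\label{eq:optimal}
\end{equation}
For large $s$, the least dissipation per molecule per nat of KS entropy is therefore of order exactly $s^{-2}$.

The third result concerns periodic motion. Every nonconstant periodic orbit in $(0,\infty)^N$, stable or unstable, satisfies
\begin{equation}
\oint\sigma w\,dt>\frac{16}{3(s+1)^2}
\label{eq:cycle}
\end{equation}
over one period. The right-hand side is at least $1/3$ for bimolecular networks. It does not depend on the amplitude, the period, or the coherence of the oscillation.

{\it Concluding remarks.---}
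We have bounded the rate at which a mass-action reactor forgets its state by its dissipation per molecule, with a prefactor fixed by stoichiometry. For a given reaction order and number of species, and a given lower bound on the populations, no separation of time scales makes chaos quasistatic.

The proofs of Eqs.~\eqref{eq:main}, \eqref{eq:speed}, and \eqref{eq:cycle} use reversibility only in Eq.~\eqref{eq:eps}. These bounds therefore extend to irreversible networks, such as the model simulated in Ref.~\cite{MatsumotoSasa}, if $\sigma$ is replaced by $2\sum_rJ_r^2/T_r$.

Some questions of sharpness remain. Equation~\eqref{eq:example-values} shows that the coefficient $1/64$ is optimal for $\Lambda$ as $s\to\infty$. We have not determined the optimal coefficient for $\hKS$, or the optimal prefactor for small $s$. Both of our families of examples concern invariant measures of the rate equation, and we do not claim that they satisfy (B). Finally, $\cE$ is a product of two extensive quantities, so the bound weakens for networks made of many compartments. An extensive version for reaction--diffusion chaos would need a local form of Eq.~\eqref{eq:speed}.

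\begin{thebibliography}{99}
\bibitem{HornJackson} F. Horn and R. Jackson, Arch. Ration. Mech. Anal. {\bf 47}, 81 (1972).
\bibitem{RaoEsposito} R. Rao and M. Esposito, Phys. Rev. X {\bf 6}, 041064 (2016).
\bibitem{Bennett} C. H. Bennett, Int. J. Theor. Phys. {\bf 21}, 905 (1982).
\bibitem{MatsumotoSasa} K. Matsumoto and S.-i. Sasa, Information-theoretic characterization of macroscopic chaos emerging from the chemical master equation, arXiv:2609.11340.
\bibitem{Gaspard2020} P. Gaspard, Chaos {\bf 30}, 113103 (2020).
\bibitem{TamanoSaito} K. Tamano and K. Saito, Thermodynamic signatures of the period-doubling route to chemical chaos, arXiv:2611.06037.
\bibitem{ShiraishiFunoSaito} N. Shiraishi, K. Funo, and K. Saito, Phys. Rev. Lett. {\bf 121}, 070601 (2018).
\bibitem{YoshimuraIto} K. Yoshimura and S. Ito, Phys. Rev. Lett. {\bf 127}, 160601 (2021).
\bibitem{Oberreiter} L. Oberreiter, U. Seifert, and A. C. Barato, Phys. Rev. E {\bf 106}, 014106 (2022).
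\bibitem{SantolinFalasco} D. Santolin and G. Falasco, Phys. Rev. Lett. {\bf 135}, 057101 (2025).
\bibitem{NagayamaIto} R. Nagayama and S. Ito, arXiv:2509.06421.
\bibitem{Temam} R. Temam, {\it Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed. (Springer, New York, 1997), Chap.~V.
\bibitem{DasGreen} S. Das and J. R. Green, Phys. Rev. Research {\bf 5}, L012016 (2023).
\bibitem{Ruelle1982} D. Ruelle, Commun. Math. Phys. {\bf 87}, 287 (1982).
\bibitem{Lieb1984} E. H. Lieb, Commun. Math. Phys. {\bf 92}, 473 (1984).
\bibitem{Ruelle1978} D. Ruelle, Bol. Soc. Bras. Mat. {\bf 9}, 83 (1978).
\bibitem{Shiraishi2021} N. Shiraishi, J. Stat. Phys. {\bf 185}, 19 (2021).
\bibitem{GlansdorffPrigogine} P. Glansdorff and I. Prigogine, {\it Thermodynamic Theory of Structure, Stability and Fluctuations} (Wiley, London, 1971).
\bibitem{YoshimuraItoGeometry} K. Yoshimura and S. Ito, Phys. Rev. Research {\bf 3}, 013175 (2021).
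\bibitem{Oseledets} V. I. Oseledets, Trans. Moscow Math. Soc. {\bf 19}, 197 (1968).
\bibitem{Kurtz1971} T. G. Kurtz, J. Appl. Probab. {\bf 8}, 344 (1971); S. N. Ethier and T. G. Kurtz, {\it Markov Processes} (Wiley, New York, 1986), Chaps.~7 and 11.
\bibitem{LiYau} P. Li and S.-T. Yau, Acta Math. {\bf 156}, 153 (1986).
\bibitem{Kato} T. Kato, {\it Perturbation Theory for Linear Operators}, 2nd ed. (Springer, Berlin, 1976), Sec.~II.6.
\bibitem{Plykin} R. V. Plykin, Math. USSR-Sb. {\bf 23}, 233 (1974).
\bibitem{KatokHasselblatt} A. Katok and B. Hasselblatt, {\it Introduction to the Modern Theory of Dynamical Systems} (Cambridge University Press, Cambridge, 1995), Chaps.~17 and 18.
\bibitem{BowenRuelle} R. Bowen and D. Ruelle, Invent. Math. {\bf 29}, 181 (1975).
\bibitem{Yorke} J. A. Yorke, Proc. Am. Math. Soc. {\bf 22}, 509 (1969).
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
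{\large\bfseries End Matter\par}
\end{center}
\twocolumngrid

\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:limit}}}

We assume (B), fix $t>0$, and omit the superscript $(V)$ on processes. Constants $C$ may depend on $t$, but not on $V$ or the initial state. All entropies are finite because the first moments are. By stationarity,
\begin{equation}
\Delta I^{(V)}(t;\tref)=H(\bX_t|\bX_0)-H(\bX_{\tref}|\bX_0).
\label{eq:em-cond}
\end{equation}

We first localize the rates. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in $(0,\infty)^N$ and equal to $1$ on a neighborhood $U$ of $K$. Replace each rate function $a$ by $\tilde a=\chi a+1-\chi$. The new rates are bounded above and away from zero for large $V$, have bounded derivatives, and satisfy $\tilde a^{(V)}=\tilde a+\mathcal O(1/V)$ uniformly. Let $\tilde{\bm\phi}$ be the resulting flow and $\tilde\bX$ the resulting process on $V^{-1}\mathbb Z^N$. We start $\tilde\bX$ at $\bX_0$ and couple it to agree with $\bX$ until it leaves $U$. Set
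\begin{equation}
\bxi_\tau=\sqrt V\,[\tilde\bX_\tau-\tilde{\bm\phi}_\tau(\bX_0)].
\end{equation}
The Burkholder--Davis--Gundy and Gronwall inequalities give, for every initial state,
\begin{equation}
\mathbb E\sup_{\tau\le t}|\bxi_\tau|^4\le C .
\label{eq:em-moment}
\end{equation}
Since $K$ is forward invariant,
\begin{equation}
q\equiv\mathbb P(\bX_t\ne\tilde\bX_t)\le\mathbb P(\bX_0\notin K)+C/V=o(1/\ln V).
\end{equation}
These estimates and stationarity also show that $\mu$, which is supported in $K$, is invariant. Hence (A) holds.

The integer vector $V(\bX_t-\tilde\bX_t)$ vanishes with probability $1-q$ and has first moment at most $CV$. Its entropy is thus at most
\begin{equation}
-q\ln q-(1-q)\ln(1-q)+Nq\ln(CV/q)=o(1).
\end{equation}
This entropy bounds $|H(\bX_t|\bX_0)-H(\tilde\bX_t|\bX_0)|$, so it suffices to treat $\tilde\bX$.

Let $\omega$ be the covolume of the lattice generated by the $\bnu_r$, and define
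\begin{equation}
h_V(\bx)=H(\tilde\bX_t|\bX_0=\bx)-\frac N2\ln V+\ln\omega .
\end{equation}
We claim that $h_V$ is uniformly bounded and that
\begin{equation}
h_V(\bx_V)\to\tfrac12\ln\det[2\pi e\bSig_t(\bx)]
\label{eq:em-claim}
\end{equation}
whenever the initial states $\bx_V$ converge to some $\bx\in K$. Weak convergence of the stationary distributions and Eq.~\eqref{eq:em-cond} then give the first line of Eq.~\eqref{eq:limit}.

Along such a sequence, $\bxi$ solves the linearized equation up to a vanishing error. It is driven by a martingale with jumps of size $\mathcal O(V^{-1/2})$ and limiting covariance $\int\bD\,d\tau$. As in Kurtz's central limit theorem~\cite{Kurtz1971}, $\bxi_\tau$ therefore converges in law to the centered Gaussian with covariance $\bSig_\tau(\bx)$. The second moments converge by Eq.~\eqref{eq:em-moment}. Moreover, $h_V$ is the differential entropy of $\bxi_t$ after uniform smearing over one cell of the rescaled lattice. Because Gaussians maximize entropy at fixed covariance, $h_V\le C$, and the upper limit in Eq.~\eqref{eq:em-claim} is at most the claimed value.

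For the lower limit, fix $0<\delta<t$. Consider a comparison process that follows $\tilde\bX$ until time $t-\delta$ and then jumps with the deterministic rates $V\tilde a_r^\pm(\tilde{\bm\phi}_\tau(\bx_V))$. For each channel, let $Va$ be the rate of $\tilde\bX$ and $Va'$ the comparison rate. The relative entropy of the two path measures is
\begin{equation}
V\,\mathbb E\int_{t-\delta}^t\sum_{r,\pm}\Bigl(a\ln\frac a{a'}-a+a'\Bigr)d\tau\le C\delta ,
\end{equation}
because each summand is at most $(a-a')^2/a'\le C(1+|\bxi_\tau|^2)/V$. Write the comparison distribution at time $t$ as $\omega V^{-N/2}f_V(\bxi)$. Relative entropy decreases on passing to the endpoint, and so
\begin{equation}
h_V\ge-\mathbb E\ln f_V(\bxi_t)-C\delta .
\label{eq:em-lower}
\end{equation}

The last increment of the comparison populations is a sum of the vectors $\pm\bnu_r$ with independent Poisson coefficients whose means are of order $V$. By the lattice local limit theorem, its probabilities, multiplied by $V^{N/2}/\omega$, are bounded uniformly in the initial state. In the variable $\bxi$, they converge uniformly to the centered Gaussian density with covariance $\int_{t-\delta}^t\bD\,d\tau$. We convolve with the law of $\bxi_{t-\delta}$. It follows that $f_V$ is uniformly bounded and converges uniformly on the lattice to the centered Gaussian density with covariance
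\begin{equation}
\bSig^\delta=\bSig_{t-\delta}+\int_{t-\delta}^t\bD_\tau\,d\tau .
\end{equation}
Equation~\eqref{eq:em-lower} now bounds $h_V$ uniformly from below, and Fatou's lemma gives
\begin{align}
\liminf_{V\to\infty}h_V\ge{}&\tfrac12\ln\det(2\pi\bSig^\delta)\notag\\
&+\tfrac12\tr[(\bSig^\delta)^{-1}\bSig_t]-C\delta .
\end{align}
Letting $\delta\to0$ proves Eq.~\eqref{eq:em-claim}.

It remains to take $t\to\infty$. For $t\ge1$, the first and last unit intervals in Eq.~\eqref{eq:sigma} give
\begin{equation}
\bSig_t\ge c\,[\bm I+\bPhi(t,0)\bPhi(t,0)^\T],
\end{equation}
with $c>0$ independent of $t$. Taking determinants yields $\liminf G(t)/t\ge\Lambda$. Conversely, invariance of $\mu$ shows that $\bSig_t$ has the same law as $\int_0^t\bPhi(0,-\tau)\bD_{-\tau}\bPhi(0,-\tau)^\T d\tau$. Oseledets' theorem for the adjoint cocycle provides a basis $\{\bet_i\}$ with $|\bPhi(0,-\tau)^\T\bet_i|=e^{\lambda_i\tau+o(\tau)}$. In this basis, the $i$th diagonal entry of the integral is at most $e^{2[\lambda_i]_+t+o(t)}$. Hadamard's inequality then yields $\limsup G(t)/t\le\Lambda$. In both directions Fatou's lemma applies, because $t^{-1}\ln\det\bSig_t$ is uniformly bounded for $t\ge1$.

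\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:finite}}}

We use a Riccati comparison in the spirit of Li and Yau~\cite{LiYau}. Fix an orbit in the support of $\mu$ and a final time $t$. For $\tau<t$, let $\bSig(\tau)$ be the integral in Eq.~\eqref{eq:sigma} restricted to $[\tau,t]$. Following Ref.~\cite{MatsumotoSasa}, write $\bSig(\tau)=\bPhi(t,\tau)\bR(\tau)\bPhi(t,\tau)^\T$, where
\begin{equation}
\bR(\tau)=\int_\tau^t\bPhi(\tau,\theta)\bD_\theta\bPhi(\tau,\theta)^\T d\theta .
\end{equation}
In this section, a dot denotes $d/d\tau$ and all coefficients are evaluated at time $\tau$. Direct differentiation gives
\begin{gather}
\dot\bR=\bA\bR+\bR\bA^\T-\bD,\label{eq:em-R}\\
\frac d{d\tau}\ln\det\bSig(\tau)=-\tr(\bR^{-1}\bD).
\end{gather}

Both $\bR$ and $\bD$ are positive definite and analytic in $\tau$. By Rellich's theorem~\cite{Kato}, there are analytic $\rho_j>0$ and $\bet_j$ with
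\begin{equation}
\bR\bet_j=\rho_j\bD\bet_j,\qquad \bet_j^\T\bD\bet_l=\delta_{jl}.
\end{equation}
Invariance of $\mu$ gives $\langle\ln\det\bSig(\tau)\rangle=2G(t-\tau)$. Hence
\begin{equation}
2[G(t)-G(\tref)]=\Bigl\langle\int_0^{t-\tref}\sum_j\frac{d\tau}{\rho_j}\Bigr\rangle .
\label{eq:em-G}
\end{equation}
From $\dot\rho_j=\bet_j^\T(\dot\bR-\rho_j\dot\bD)\bet_j$ and Eq.~\eqref{eq:em-R}, we obtain
\begin{equation}
\dot\rho_j=-1+m_j\rho_j,\qquad m_j=\bet_j^\T(2\bA\bD-\dot\bD)\bet_j .
\label{eq:em-rho}
\end{equation}

We next bound the $m_j$. Put $\bm z_j=\sum_rJ_r(\bnu_r\cdot\bet_j)\bka_r$. Equation~\eqref{eq:jacobian} and completion of the square give
\begin{align}
2\bet_j^\T\bA\bD\bet_j
&=(\bm z_j-\bD\bet_j)^\T\bQ^{-1}\bD\bet_j\notag\\
&\le\tfrac14\bm z_j^\T\bQ^{-1}\bm z_j .
\end{align}
The $N$ vectors $(\sqrt{T_r}\,\bnu_r\cdot\bet_j)_{r=1}^R$ are orthonormal in $\mathbb R^R$. Bessel's inequality therefore gives $\sum_j(\bm z_j)_i^2\le s^2\sum_rJ_r^2/T_r$ for each $i$, so that $\sum_j\bm z_j^\T\bQ^{-1}\bm z_j\le s^2\varepsilon$. In addition,
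\begin{equation}
-\dot T_r=-(a_r^+\bm\alpha_r+a_r^-\bm\beta_r)\cdot\bu\le sT_r\sum_i[-u_i]_+ .
\end{equation}
Combining these estimates, we find
\begin{equation}
\sum_j[m_j]_+\le M\equiv\frac{s^2}{4}\varepsilon+Ns\sum_i[-u_i]_+ .
\end{equation}
Since $\langle u_i\rangle=0$, the last sum has mean $\langle\|\bu\|_1\rangle/2$. Equations~\eqref{eq:eps} and \eqref{eq:speed} then give
\begin{equation}
\langle M\rangle\le\frac{(N+1)s(s+1)}{8}\,\cE .
\label{eq:em-M}
\end{equation}

Finally, consider the locally Lipschitz function
\begin{equation}
\Theta(\tau)=\sum_j\Bigl[\ln\frac{t-\tau}{\rho_j}\Bigr]_+ .
\end{equation}
By Eq.~\eqref{eq:em-rho}, for almost every $\tau$,
\begin{align}
\dot\Theta&=\sum_{j:\,\rho_j<t-\tau}\Bigl(\frac1{\rho_j}-\frac1{t-\tau}-m_j\Bigr)\notag\\
&\ge\sum_j\Bigl[\frac1{\rho_j}-\frac1{t-\tau}\Bigr]_+-M .
\end{align}
We have $\Theta(0)\ge0$. Also, $\Theta\to0$ as $\tau\to t$, because $\bR/(t-\tau)\to\bD_t$. Integration yields
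\begin{equation}
\int_0^t\sum_j\Bigl[\frac1{\rho_j}-\frac1{t-\tau}\Bigr]_+d\tau\le\int_0^tM\,d\tau .
\end{equation}
We restrict the left-hand integral to $[0,t-\tref]$, drop the positive parts, and average. By Eq.~\eqref{eq:em-G},
\begin{equation}
2[G(t)-G(\tref)]\le N\ln\frac t{\tref}+t\langle M\rangle .
\end{equation}
Equations~\eqref{eq:limit} and \eqref{eq:em-M} now give Eq.~\eqref{eq:finite}.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:optimal}}}

We use three standard facts. First, some smooth vector field on $\mathbb R^3$ has a hyperbolic attractor with one unstable direction, for example a suspended Plykin attractor~\cite{Plykin}. Second, every sufficiently $C^1$-close field has a nearby hyperbolic attractor, with expansion rate bounded below by a common positive constant~\cite{KatokHasselblatt}. Third, for a $C^2$ field, such an attractor carries an SRB measure whose KS entropy equals its positive Lyapunov exponent~\cite{BowenRuelle}.

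Let $B$ be a closed ball containing the attractor in its interior. By the Weierstrass theorem, polynomials in $e^{y_1},e^{y_2},e^{y_3}$ are dense in $C^1(B)$. We can therefore fix an integer $L\ge1$, real coefficients $c_{i\bm\gamma}$, and then a small $\delta>0$, such that the field
\begin{equation}
f_i(\by)=\sum_{\bm\gamma\in\{0,\dots,L\}^3}e^{\bm\gamma\cdot\by}\,(c_{i\bm\gamma}-\delta y_i)
\end{equation}
has such an attractor in the interior of $B$.

For a large integer $\ell$, introduce one reaction for each pair $(i,\bm\gamma)$, with
\begin{equation}
\bm\alpha=\ell\bm\gamma,\quad
\bm\beta=\ell\bm\gamma+\bm e_i,\quad
k^+=\delta+\frac{c_{i\bm\gamma}}\ell,\quad k^-=\delta ,
\end{equation}
where $\bm e_i$ is the $i$th unit vector. All rate constants are positive, and $s=2\ell L+1$. In the coordinates $y_i=\ell\ln x_i$, the currents are
\begin{equation}
J_{i\bm\gamma}=e^{\bm\gamma\cdot\by}\Bigl(\frac{c_{i\bm\gamma}}\ell+\delta-\delta e^{y_i/\ell}\Bigr),
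\end{equation}
and the rate equation is $\dot y_i=\ell e^{-y_i/\ell}\sum_{\bm\gamma}J_{i\bm\gamma}$. Its right-hand side converges to $f_i$ in $C^1(B)$ as $\ell\to\infty$. For all large $\ell$, the network thus has a hyperbolic attractor in $B$, and the KS entropy of its SRB measure is bounded below by a positive constant independent of $\ell$.

On $B$, every current and every affinity $\ln[k^+/(k^-x_i)]$ is $\mathcal O(1/\ell)$, and $w\to3$. The number of reactions is fixed, so $\cE=\mathcal O(\ell^{-2})=\mathcal O(s^{-2})$. Also, $\cE>0$ by Eq.~\eqref{eq:main}. This proves Eq.~\eqref{eq:optimal}.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:cycle}}}

As in Yorke's lower bound on periods~\cite{Yorke}, the idea is that the velocity must turn around before an orbit can close. Let $\zeta=b^2\oint\varepsilon\,dt$, with $b=(s+1)/2$ as before. Equation~\eqref{eq:gamma}, applied to the invariant measure on the orbit, gives
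\begin{equation}
\oint\Gamma\,dt\le\zeta,\qquad
\oint\|\bu\|_1dt\le\oint\sqrt{\varepsilon\Gamma}\,dt\le\frac\zeta b .
\label{eq:em-cycle}
\end{equation}
Choose the time origin at a minimum of $\Gamma$, and let $t$ range over one period. Each $\ln x_i$ returns to its initial value, so
\begin{equation}
\sum_i\Bigl|\ln\frac{x_i(t)}{x_i(0)}\Bigr|\le\frac\zeta{2b}=\frac\zeta{s+1}.
\end{equation}
Hence $\bD_t\le e^\zeta\bD_0$, and
\begin{equation}
\hu_0^\T\bD_t\hu_0\le e^\zeta\Gamma_0\le e^\zeta\Gamma_t .
\end{equation}
The first inequality in Eq.~\eqref{eq:psi} implies $\dot\Psi\le b^2\varepsilon/4$. Therefore $\ln(v_t^2/v_0^2)\le\zeta/4+\zeta/2$, and in particular $v_t\le e^{\zeta/2}v_0$.

The periodic function $\psi(t)=\hu_0\cdot\dot\bx(t)$ starts at $v_0>0$ and has zero integral. It follows that $\oint|\dot\psi|\,dt\ge2v_0$. On the other hand, $\dot\psi=v_t\hu_0^\T\bA\bQ\hu_t$. Equation~\eqref{eq:jacobian} and the Cauchy--Schwarz inequality give
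\begin{align}
|\dot\psi|&\le\frac{v_t}{2}\,(\hu_0^\T\bD_t\hu_0)^{1/2}\bigl(\sqrt{\Gamma}+s\sqrt{\varepsilon}\bigr)\notag\\
&\le\frac{v_0e^\zeta}{2}\bigl(\Gamma+s\sqrt{\varepsilon\Gamma}\bigr).
\end{align}
Integrating and using Eq.~\eqref{eq:em-cycle} with $s<2b$, we obtain $\zeta e^\zeta\ge4/3$. Since $e^{2/3}<2$, this forces $\zeta>2/3$. Equation~\eqref{eq:eps} then gives $\oint\sigma w\,dt\ge2\zeta/b^2>16/[3(s+1)^2]$, which is Eq.~\eqref{eq:cycle}.

\end{document}
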